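# Super-resolution supersets of minimal size via Hankel Wronskians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a set can be if it must contain the support of a $k$-sparse measure, given noisy consecutive Fourier measurements. The answer is sharp up to constants depending on $k$, and it has a phase transition inside the range of noise where the spikes cannot be resolved. In that range an optimal superset is built from the zeros of $k$ Wronskians, the first of which is Prony's polynomial. In the worst case it is smaller, by a power, than what any threshold in the "superset method" can give. On a grid, arithmetic can shrink it further.

## I. Introduction

We study the problem of enclosing the support $T$ of a measure $\mu=\sum_{t\in T}x_t\delta_t$ on $\mathbb R/2\pi\mathbb Z$, from the measurements
$$y_j=\hat\mu_j+e_j,\qquad \hat\mu_j=\sum_{t\in T}x_te^{ijt},\qquad 0\le j<m. \tag{1}$$
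Fix $k\ge2$, $m\ge 2k$ and $0<h\le1$. Call $\mu$ *admissible* if $|T|\le k$, the complex amplitudes satisfy $|x_t|\ge1$, and the spikes are at least $h/m$ apart. Thus $1/h$ plays the role of the super-resolution factor. An admissible $\mu$ is *consistent* with $y$ if $\|y-\hat\mu\|_2\le\varepsilon\sqrt m$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $k$.

Demanet, Needell and Nguyen [6] proposed to first select a *superset* of $T$, by thresholding the angle between each atom and the range of a Hankel matrix, and then to prune it. When the noise is too large for $T$ to be identified, a superset remains a meaningful output. How small can it be? The smallest set certain to contain $T$ is the union $S(y)$ of the supports of all consistent measures. Its worst-case length, in Rayleigh units, is
$$\ell(\varepsilon,h)=m\,\sup_y|S(y)|.$$

Earlier work concerns the accuracy of a single estimate. The critical noise level $h^{2k-1}$ goes back to Donoho [8] and to Demanet and Nguyen [7]. Below it, locations are determined to within $\varepsilon/h^{2k-2}$ Rayleigh lengths [3], [12], and Prony's method attains this rate at fixed bandwidth [10]. Above it, errors of order $\varepsilon^{1/(2k-1)}$ are unavoidable [1], [12]. Closest to our question are the descriptions of the set of consistent signals in [2], [3], which require $\varepsilon\le ch^{2k-1}$. Lists of candidate frequencies appear in [5], at an accuracy no finer than the Rayleigh length.

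We show that for $h\le c$,
$$\ell(\varepsilon,h)\asymp\begin{cases}\varepsilon/h^{2k-2}, & 0<\varepsilon\le h^{2k-1},\\ \varepsilon^{1/(2k-1)}, & h^{2k-1}\le\varepsilon\le h^{k-1/2},\\ \varepsilon/h^{k-1}, & h^{k-1/2}\le\varepsilon\le ch^{k-1}.\end{cases}\tag{2}$$
For $\varepsilon\ge h^{k-1}$, the set $S(0)$ is the whole circle.

The first line of (2) is essentially known. The upper bounds in the other two are the main result, and no stability estimate can give them. At $\varepsilon=h^{k-1/2}$, two consistent supports can be of order $h^{1/(2k)}$ Rayleigh lengths apart, yet all consistent supports together fill only $O(h^{1/2})$. The bounds come from an algorithm with

- a coarse step, which uses the angle test of [6] to select $O(k)$ windows; and
- a fine step, which computes the zeros of $k$ Wronskians in each window.

We also show that the angle test alone cannot attain (2), and we treat clumped signals, Gaussian noise and grids.

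## II. Local subspace identification

Polynomials are identified with their coefficient vectors. We begin with a complex Rolle lemma, in the spirit of the Grace–Heawood theorem [14].

**Lemma 1.** *Let $K$ be an $r$-dimensional space of polynomials of degree at most $k$. If a nonzero $F\in K$ has $r$ zeros, with multiplicity, in a disc of radius $R>0$, then the Wronskian of a basis of $K$ has a zero in the concentric disc of radius $CR$.*

*Proof.* Suppose not. After affine changes of variable, there are spaces $K_n$ whose Wronskians have no zero in $|w|<1$, and nonzero $F_n\in K_n$ with $r$ zeros in $|w|\le1/n$. Take an orthonormal basis of $K_n$ that starts with a multiple of $F_n$, and pass to a convergent subsequence.

The limit polynomials are independent, so their Wronskian is not identically zero. By Hurwitz's theorem it has no zero in $|w|<1$. But the first limit polynomial vanishes to order at least $r$ at $0$, so the Wronskian vanishes there. ∎

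Given numbers $u_0,\dots,u_{2k-1}$ and $1\le r\le k$, form the Hankel matrix
$$H_r=(u_{j+l})_{0\le j\le k-r,\ 0\le l\le k}.$$
Choose any $r$-dimensional subspace $K_r$ of its kernel, and let $W_r$ be the Wronskian of a basis of $K_r$. It is a nonzero polynomial. A basis with distinct degrees shows that $\deg W_r\le r(k-r+1)$. Such Wronskians are classical for orthogonal polynomials [9].

When $H_r$ has full rank, $W_r(w)=0$ means that the row space of $H_r$ contains a nontrivial combination of the atom $(1,w,\dots,w^k)$ and its first $r-1$ derivatives. So $W_1$ is Prony's polynomial, while $W_r$ tests for $r$ unresolved spikes at $w$. Put
$$\rho=\rho(\varepsilon,h)=\max\{\varepsilon^{1/(2k-1)},\ \varepsilon/h^{k-1}\}.$$

**Proposition 2.** *Let $w_l,b_l\in\mathbb C$, $0\le l<k$, satisfy $|w_0|\le1$, $|b_0|\ge1$, and $|w_l-w_0|\ge h$ for $l\geq1$. Suppose that*
$$\Big|u_j-\sum_l b_lw_l^j\Big|\le\varepsilon,\qquad 0\le j<2k.$$
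*If $\rho<9^{-k}$, then one of $W_1,\dots,W_k$ has a zero within $C\rho$ of $w_0$.*

*Proof.* Number the nodes so that $w_0,\dots,w_{r-1}$ are those within $\rho$ of $w_0$. Let $d(\zeta)=\min(1,|\zeta-w_0|)$. The numbers $h^{j-1}\rho^{2k-2j+1}$, $1\le j\le k$, form a geometric sequence whose first and last terms are at least $\varepsilon$. Hence
$$\varepsilon\le h^{r-1}\rho^{2k-2r+1}\le\rho^{k-r+1}\prod_{l\ge1}d(w_l).\tag{3}$$

Since $\dim K_r=r$, some monic $F\in K_r$ is divisible by $\prod_{1\le l<r}(w-w_l)$. Call its remaining zeros $\zeta_1,\dots,\zeta_q$, where $q\le k-r+1$. Let
$$P=F\prod_{l\ge r}(w-w_l).$$
The second factor has degree $k-r$ and $H_rF=0$, so $\sum_jP_ju_j=0$. As $P$ vanishes at $w_1,\dots,w_{k-1}$, it follows that
$$|P(w_0)|\le\varepsilon\|P\|_1\le\varepsilon\prod_{P(\zeta)=0}(1+|\zeta|).$$

Every $\zeta\in\mathbb C$ satisfies $d(\zeta)\le3|\zeta-w_0|/(1+|\zeta|)$, and $\deg P<2k$. Therefore $\prod_{P(\zeta)=0}d(\zeta)\le9^k\varepsilon$. With (3), this gives
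$$d(\zeta_1)\cdots d(\zeta_q)\le9^k\rho^{k-r+1}<1.$$
So $q\ge1$, and some $\zeta_j$ is within $9^k\rho$ of $w_0$. Thus $F$ has $r$ zeros within $9^k\rho$ of $w_0$, and Lemma 1 applies. ∎

The other nodes may be arbitrarily far away, and their amplitudes are unrestricted. This allows us to apply the proposition to windowed data.

## III. Global subspace identification

For an integer $s\ge1$, let
$$D(z)=(1+z+\dots+z^{s-1})/s,\qquad w(z)=s(z-1).$$
Since $Dw=z^s-1$, $\|D\|_1=1$ and $\|D\|_2=s^{-1/2}$, we have
$$\deg(D^qw^j)<qs,\qquad\|D^qw^j\|_2\le2^js^{-1/2}\qquad(0\le j<q).\tag{4}$$
Writing $|t-t'|$ for distance on the circle, we also have
$$|w(e^{it})-w(e^{it'})|\ge(2s/\pi)\,|t-t'|.\tag{5}$$
To *pair* a polynomial $v$ of degree less than $m$ with $\hat\mu$ is to form $\sum_jv_j\hat\mu_j=\sum_tx_tv(e^{it})$. Interpolants of the following kind are standard; see [11].

**Lemma 3.** *Let $t_0,\dots,t_{q-1}$ be distinct, with $q\le\min(M,2k)$. There is a polynomial $v$ of degree less than $M$ with $v(e^{it_0})=1$, $v(e^{it_l})=0$ for $l\ge1$, and*
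$$\|v\|_2\le CM^{-1/2}\prod_{l\ge1}\min(1,M|t_l-t_0|)^{-1}.$$

*Proof.* Rotate so that $t_0=0$. Take $s=\lfloor M/q\rfloor$ and $v=D^q\prod_{l\ge1}(1-w/w(e^{it_l}))$, and use (4) and (5). ∎

Let $L=\lfloor m/2\rfloor$. Let $Y$ and $E$ be the $L\times L$ Hankel matrices of $y$ and $e$, and let $U$ be the span of $k$ leading left singular vectors of $Y$. The normalized atoms are $a(t)=L^{-1/2}(e^{ijt})_{0\le j<L}$. The next estimate is a truncated form of [6, Proposition 4].

**Proposition 4.** *If $\mu$ is admissible and $t\in T$, then $\sin\angle(a(t),U)\le C\|E\|/(mh^{k-1})$.*

*Proof.* The matrix $Y_0=Y-E=L\sum_{t'}x_{t'}a(t')a(t')^{\mathsf T}$ has rank at most $k$. So the projection $\Pi$ onto $U^\perp$ satisfies $\|\Pi Y\|\le\|E\|$, whence $\|\Pi Y_0\|\le2\|E\|$. Lemma 3 with $M=L$ gives $v$ with $Y_0v=\sqrt L\,x_ta(t)$ and $\|v\|_2\le CL^{-1/2}h^{1-k}$. Apply $\Pi$. ∎

From now on $s=\lfloor m/(2k)\rfloor$, so that $s\ge m/(4k)$.

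> **Algorithm 1: Wronskian superset selection**
>
> **input:** $y\in\mathbb C^m$ and the sparsity bound $k$.
>
> **select:** among the $4m$ centres $\theta\in\frac{\pi}{2m}\mathbb Z$, keep those with $\sin\angle(a(\theta),U)\le\frac12$.
>
> **localize:** for each kept $\theta$, set $u_j=\sum_l(D^{2k}w^j)_l\,e^{-il\theta}y_l$ for $0\le j<2k$.
>
> **solve:** for each kept $\theta$, compute the zeros $\zeta$ of $W_1,\dots,W_k$.
>
> **output:** the list $\Lambda(y)$ of all the angles $\theta+\arg(1+\zeta/s)$, where $\arg0=0$.

The list uses neither $\varepsilon$ nor $h$.

**Theorem 5.** *The list $\Lambda(y)$ has at most $14k\binom{k+2}{3}$ points. If $\varepsilon\le ch^{k-1}$, every point of $S(y)$ is within $C\rho/m$ of $\Lambda(y)$.*

*Proof.* Over all centres, $\sum_\theta a(\theta)a(\theta)^*=(4m/L)I$. The squared norms of the projections of the $a(\theta)$ onto $U$ therefore sum to $4mk/L\le10k$. A kept centre contributes at least $3/4$, so at most $14k$ are kept. Each gives at most $\sum_rr(k-r+1)=\binom{k+2}3$ points.

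Let $t_0$ be a spike of a consistent $\mu$, and let $\theta$ be the nearest centre. Then
$$\|a(\theta)-a(t_0)\|_2\le\frac L{\sqrt3}\cdot\frac\pi{4m}<\frac14.$$
Since $\|E\|\le\sqrt L\|e\|_2\le\varepsilon m$, Proposition 4 gives $\sin\angle(a(t_0),U)\le1/4$ for small $c$. So $\theta$ is kept.

Put $z_t=e^{i(t-\theta)}$. By (4),
$$\Big|u_j-\sum_tx_tD(z_t)^{2k}\,w(z_t)^j\Big|\le C\varepsilon.$$
We have $|w(z_{t_0})|\le1$ and $|D(z_{t_0})|\ge\cos(\pi s/(4m))\ge1/2$. By (5), the nodes $w(z_t)$ are $ch$-separated. Multiply $u$ by $4^k$, which does not change the kernels, and add nodes of zero amplitude if $|T|<k$.

Proposition 2 now applies with parameters $(C\varepsilon,ch)$, because $\rho(C\varepsilon,ch)\le C\rho$ is small. It gives a zero $\zeta$ with $|1+\zeta/s-z_{t_0}|\le C\rho/s$. Finally, the arguments of $z$ and $z_{t_0}$ differ by at most $\pi|z-z_{t_0}|$ for every $z\in\mathbb C$. ∎

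**Theorem 6.** *The estimate (2) holds for $h\le c$ and $0<\varepsilon\le ch^{k-1}$, uniformly in $m\ge2k$.*

*Proof.* For $\varepsilon\ge h^{2k-1}$ the right side of (2) equals $\rho$, so Theorem 5 gives the upper bound.

For smaller noise, let $\mu,\nu$ be consistent with $y$, and let $t$ be a spike of $\mu$ but not of $\nu$. Pair the polynomial of Lemma 3, with $M=m$, with $\hat\mu-\hat\nu$. This gives
$$|x_t|\prod_{t'}\min(1,m|t'-t|)\le C\varepsilon,\tag{6}$$
where $t'$ runs over the other points of the two supports. There are at most $2k-1$ factors. All but the one for the nearest spike of $\nu$ are at least $h/2$. When $\varepsilon\le h^{2k-1}$, we have $C\varepsilon/h^{2k-2}\le Ch<1$, so $t$ is within $C\varepsilon/(mh^{2k-2})$ of $\operatorname{supp}\nu$. Fixing $\nu$ and varying $\mu$ gives the upper bound.

The lower bounds are the first two examples of the next section. ∎

## IV. Worst-case examples

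Write $[\tau]=\delta_{\tau/m}$. As in [8], the examples are built from differences, and they have real amplitudes. For distinct reals $\tau_0,\dots,\tau_q$, the Hermite–Genocchi formula for divided differences gives
$$|\hat\Delta_j|\le\frac1{q!}\quad(0\le j<m),\qquad\text{where }\ \Delta=\sum_l\frac{[\tau_l]}{\prod_{l'\ne l}(\tau_l-\tau_{l'})}.\tag{7}$$

**A cluster that slides.** The admissible measures
$$\mu_\tau=\sum_{l=0}^{k-1}(-1)^l\binom{k-1}l[\tau+lh]$$
have Fourier coefficients $e^{ij\tau/m}(1-e^{ijh/m})^{k-1}$. These differ from those of $\mu_0$ by at most $|\tau|h^{k-1}$. Taking $y=\hat\mu_0$ gives $\ell\ge\varepsilon/h^{k-1}$, the third lower bound in (2). If $\varepsilon\ge h^{k-1}$, every $\mu_\tau$ is consistent with $y=0$, so $S(0)$ is the whole circle.

**A cluster that deforms.** This family is a Prony curve in the sense of [2]. Let $P$ be the Chebyshev polynomial of degree $k$. For $|\lambda|\le1/2$, the $k$ solutions of $P=\lambda$ are simple and lie in $(-1,1)$. By compactness they are $c_1$-separated for some $c_1=c_1(k)\le1$. Put $g=\max(h/c_1,\varepsilon^{1/(2k-1)})\le1$ and
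$$\nu_\lambda=k^2\sum_{P(\tau)=\lambda}\frac{[g\tau]}{P'(\tau)}.$$
These measures are admissible because $|P'|\le k^2$ on $[-1,1]$.

The polynomial $P(P-\lambda)$ has leading coefficient $4^{k-1}$. Its derivative is $\lambda P'$ where $P=\lambda$, and $-\lambda P'$ where $P=0$. So for $\lambda\ne0$,
$$\nu_\lambda-\nu_0=k^24^{1-k}\lambda g^{2k-1}\Delta,$$
where $\Delta$ is the measure in (7) on the $2k$ nodes. Hence $\nu_\lambda$ is consistent with $\hat\nu_0$ whenever $|\lambda|\le\varepsilon/(2g^{2k-1})$. Each root moves monotonically with $\lambda$, at speed at least $k^{-2}$. Therefore $\ell\ge k^{-2}\varepsilon/g^{2k-2}$, which gives the first two lower bounds in (2).

**A cluster that jumps.** A cluster can jump much farther than it can slide, and the angle test pays for the length of the jump.

**Proposition 7.** *Let $Ch^{2k-1}\le\varepsilon\le ch^{k-1}$ and $\tau=(\varepsilon/h^{k-1})^{1/k}$. There are measures $\mu,\nu$, both consistent with $y=\hat\nu$, whose supports are at least $\tau/(2m)$ apart. If $Y$ is any Hankel matrix of this $y$ with $L>k$ rows and at least $k$ columns, then every set*
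$$\{t:\ \sin\angle(a(t),\operatorname{Ran}Y)\le\eta\}$$
*that contains $\operatorname{supp}\mu$ has length at least $c\tau/m$.*

*Proof.* The hypotheses make $\tau/h$ large and $\tau$ small. Take $\Delta$ on the nodes $lh$ and $\tau+lh$, $0\le l<k$. Distances between the two groups lie in $[\tau/2,2\tau]$. Write
$$(k-1)!\,h^{k-1}(2\tau)^k\Delta=\mu-\nu,$$
with $\nu$ on the first group and $\mu$ on the second. Both are admissible, and (7) gives $|\hat\mu_j-\hat\nu_j|\le h^{k-1}\tau^k=\varepsilon$.

The range of $Y$ is spanned by the atoms $a(lh/m)$. Let $\gamma(t)$ be the distance from $a(t)$ to this range. Lemma 3 with $M=L$ gives $\gamma(\tau/m)\ge(\beta L\tau/m)^k$ for some $\beta=\beta(k)>0$. We may assume $kh\le\beta\tau$. Since $\|a^{(k)}\|_2\le L^k$, the remainder formula for interpolation at the points $lh/m$ gives $\gamma(t)\le(\beta L\tau/m)^k$ on $[0,\beta\tau/m]$. A threshold that keeps $\tau/m$ keeps this whole interval. ∎

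## V. Clumps, Gaussian noise and grids

The exponents in (2) depend only on the local sparsity.

**Proposition 8.** *Let $2\le p\le k$, and require admissible measures also to have at most $p$ spikes in each arc of length $1/m$. Then Theorem 6 holds with $p$ in place of $k$ in all exponents.*

*Proof.* The lower bound follows by restricting to $p$-sparse measures. For the upper bound, fix a consistent $\nu$. Let $t_0$ be a spike of any consistent $\mu$, and rotate so that $t_0=0$.

The at most $2k$ nodes $w(e^{it})$ of $\mu$ and $\nu$ avoid some annulus $R-c<|w|<R+c$ with $c\le R\le1/(4\pi k)$. Let $\mu',\nu'$ be the parts of $\mu,\nu$ at the inner nodes. By (5) they lie in an arc of length $1/m$, so they are $p$-sparse.

Let $Q(w)=\prod(1-w/w_l)$ over the outer nodes $w_l$. For $0\le j<m$ and $z=1+w/s$, the function $z^j/(D(z)^{2k}Q(w))$ is analytic and bounded by $C$ on $|w|\le R$. Indeed, there $|z|^j\le e^{4kR}$, $|D-1|\le e^R-1<1/2$ and $|Q|\ge c$. Cauchy's formula bounds its divided differences at the inner nodes, so its interpolating polynomial $G(w)$ has bounded coefficients.

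Now $v=D^{2k}Q(w)G(w)$ equals $z^j$ at the inner nodes and vanishes at the outer ones. Since $\deg(QG)<2k$, (4) gives $\deg v<m$ and $\|v\|_2\le C/\sqrt m$. Pairing $v$ with $\hat\mu-\hat\nu$ yields $|\hat\mu'_j-\hat\nu'_j|\le C\varepsilon$.

So $t_0$ lies in the set $S(\hat\nu')$ for sparsity $p$ and noise $C\varepsilon$. There are at most $2^k$ possible $\nu'$, and Theorem 6 applies to each. ∎

Under Gaussian noise, a superset becomes a confidence set.

**Proposition 9.** *Let the $e_j$ be independent circular complex Gaussians of variance $\sigma^2$, and put $\varepsilon=\sigma/\sqrt m$. Assume $h\le c$ and $h^{2k-1}\le\varepsilon\le ch^{k-1}/\sqrt{\log m}$. Among measurable rules $\Omega(y)$ that contain $T$ with probability at least $0.95$ for every admissible $\mu$, the least worst-case expected length is $\asymp\rho/m$.*

*Proof.* The proof of Theorem 5 uses the noise in two places. The first is the errors in the $u_j$ at the centres nearest the spikes. These are at most $2k^2$ Gaussians of variance at most $C\varepsilon^2$, so with probability $0.99$ all are at most $C\varepsilon$. The second is $\|E\|$. The matrix $E$ is a submatrix of $(e_{(j+l)\bmod m})$, whose norm is the largest modulus of the discrete Fourier transform of $e$. With probability $0.99$ this is at most $C\varepsilon m\sqrt{\log m}$. So the $C\rho/m$-neighbourhood of $\Lambda(y)$ is a valid rule.

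For the lower bound we follow Pratt [13]. Section IV, at noise level $\varepsilon/10$, provides an admissible $\nu$ with $|S(\hat\nu)|\ge c\rho/m$. Each $t\in S(\hat\nu)$ is a spike of an admissible $\mu$ with $\|\hat\mu-\hat\nu\|_2\le\sigma/10$. By Pinsker's inequality, the two laws of $y$ are within $0.1$ in total variation. Hence $\mathbb P_\nu(t\in\Omega)\ge0.85$. Integrate over $t$. ∎

Finally, return to bounded noise and restrict the spikes to the grid $(2\pi/n)\mathbb Z$, as in [6]. Then $h=2\pi m/n$. Let $N$ be the worst-case number of points in the smallest superset. One might expect $N\asymp\ell/h$ for all $\varepsilon\ge h^{2k-1}$, but this is only partly true.

**Theorem 10.** *Let $h\le c$.*

*(i) If $h^{k-1/2}\le\varepsilon\le ch^{k-1}$, then $N\asymp\varepsilon/h^k$. If $k=2$ and $h^3\le\varepsilon\le h^{3/2}$, then $N\asymp\varepsilon^{1/3}/h$.*

*(ii) Let $k\ge3$, $\delta>0$, $B\ge1$ and $\varepsilon=(Bh)^{2k-1}$. For $h\le h_0(k,B)$ we have $N\le C_{k,\delta}B^{1/2+\delta}$, although $\ell/h\asymp B$.*

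Part (ii) uses the theorem of Bombieri and Pila [4]: an absolutely irreducible real plane curve of degree $d\ge2$ has at most $C_{d,\delta}M^{1/d+\delta}$ integer points in a square of side $M\ge1$.

*Proof.* (i) Theorem 5 gives $N\le C(1+\rho/h)$. The sliding cluster with $\tau\in h\mathbb Z$ gives $N\ge\varepsilon/h^k$. For $k=2$, let $J=\lfloor\varepsilon^{1/3}/h\rfloor$. The measures $(J/l)([lh]-[-lh])$, $1\le l\le J$, have Fourier coefficients within $(Jh)^3$ of $y_j=2iJhj/m$. So $N\ge2J$.

(ii) Label grid points by integers. We may assume that at least two different supports are consistent with $y$. Apply (6) to any two. Each factor is at least $h$, so for small $h$ there must be $2k-1$ factors. Thus different supports are disjoint and have $k$ points each. Moreover, all amplitudes and all differences of labels are at most $CB^{2k-1}$. Attach to each support the monic polynomial whose zeros are its labels.

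We claim that for small $h$ these polynomials span a space of dimension two. Otherwise there are three independent ones along a sequence $h\to0$. After translating and passing to a subsequence, the three supports are fixed and the amplitudes converge to nonzero limits.

Pairing $D^{2k}w^j$ with the difference of two of the measures gives $O(\varepsilon)$. At the label $b$ we have $D\to1$ and $w/(2\pi is/n)\to b$, where $s/n\asymp h$. Since $\varepsilon/h^j\to0$ for $j\le2k-2$, the three limit measures on $\mathbb Z$ share their moments up to that order. The $(k-1)\times(k+1)$ Hankel matrix of these moments has rank $k-1$, by its Vandermonde factorization. Its kernel contains all three polynomials, a contradiction.

Let $Q_1,Q_2$ be two of the polynomials. By the claim, any two labels $b,b'$ in one support lie on the curve
$$Q_1(b)Q_2(b')=Q_1(b')Q_2(b).$$
Since $Q_1,Q_2$ are independent and coprime, this curve contains no line parallel to an axis. If it contains a real line $b'=\phi(b)$, then $\phi$ permutes the zeros of $Q_1$. So $\phi$ is the identity or the reflection that exchanges the extreme zeros. Because $k\ge3$, every support contains a pair $(b,b')$ on neither of these two lines.

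For small $h$ we have $\rho=Bh$, so Theorem 5 places all these pairs in at most $C$ squares of side $CB$. A non-real component of the curve has at most $C$ real points, by Bézout's theorem. The Bombieri–Pila bound applies to the real components of degree at least two. Hence there are at most $C_{k,\delta}B^{1/2+\delta}$ supports. ∎

## VI. Conclusion

Between the noise levels $h^{2k-1}$ and $ch^{k-1}$, the support can always be confined to a bounded number of short intervals, and Hankel Wronskians find intervals of optimal length. The dependence of the constants on $k$ has not been tracked, and the constant in Lemma 1 comes from compactness. The exact size of the smallest superset remains open in higher dimensions, and on a grid when $k\ge3$ and $h^{2k-1}\ll\varepsilon\ll h^{k-1/2}$.
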